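# THE VALUE OF A PLACEMENT TEST IN A HIERARCHICAL MODEL FOR COMPUTER-AIDED INSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wollmer's hierarchy of levels of difficulty is studied under the assumption that the student's level is hidden but determines his answers, with no slips or guesses. The time per problem and the probability of learning at each level are known. The question is how much time could be saved by a free and perfectly accurate placement test.

It is shown that the least expected time without the test is at most $\varphi=(1+\sqrt5)/2$ times the least expected time with it, and that no smaller constant holds for all courses. The bound is met for every student by a randomized policy that uses no information about the student population. A policy that neither randomizes nor uses such information can guarantee only the factor 2. The best constant is 3/2 if harder problems never take less time than easier ones. It is $\varphi^2/(\varphi^2-q)$ if no learning probability exceeds $q$, where $3/4\le q\le1$. For courses of $N$ levels it is $\varphi-(4\pi^2/(5\sqrt5)+o(1))/N^2$.

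## TABLE OF CONTENTS

I. Introduction
II. The Model
III. The Value of Placement
IV. Example
List of Symbols
References

## I. INTRODUCTION

The choice of an instructional sequence has long been treated as an optimization problem. Karush and Dear (1967) solved it for a list of independent items. Smallwood (1971) found economical teaching strategies for a learner whose state is not observed, and Rafferty et al. (2016) applied planning under partial observation to richer learner models. Wollmer (1976) considered a hierarchy of levels in which ability at one level implies ability at all easier ones, and success at one level may confer ability at the next. Han et al. (2026) studied the complexity of sequencing over prerequisite graphs. In these last two models a wrong answer leaves the decision state unchanged, and the student's starting point is assessed beforehand. Wollmer proposed a questionnaire for this purpose.

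This paper asks how much such an assessment can be worth. In a strict hierarchy the problems of the course are themselves tests, so an instructor can find the student's level while teaching him. Doing so has a cost, since time is lost both on problems that are too hard and on problems that are too easy. Basa et al. (2026) and Koomullil (2026) used simulation to compare uninformed tutors with a tutor who knows the learner's state, in models where questioning and teaching are separate actions. The sharp worst-case value of this comparison in Wollmer's hierarchy does not appear to have been considered.

Wollmer's levels, parameters and objective are retained here, with one change. His calculations treat repeated attempts at a level as independent trials. Here a student either can or cannot work at a given level, and remains so until he learns, so that his answers are evidence. All results refer to this version.

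Let $R$ be the least expected time when only the distribution of initial levels is known, divided by the least expected time when each student's initial level is revealed. The following suprema are obtained.

| Class of courses | Supremum of $R$ | Theorem |
|---|---|---|
| All courses | $\varphi=1.618\ldots$ | 7 |
| All learning probabilities at most $q$, where $3/4\le q\le1$ | $\varphi^2/(\varphi^2-q)$ | 8 |
| A problem takes at most $\lambda$ times as long as one at the next harder level, where $1\le\lambda\le\varphi$ | $(1+2\lambda)/(1+\lambda)$ | 9 |
| $N$ levels, as $N\to\infty$ | $\varphi-(4\pi^2/(5\sqrt5)+o(1))/N^2$ | 10 |

Thus a placement test never saves more than the fraction $1/\varphi^2$, about 38.2 percent, of the course time. In the second class the fraction is $q/\varphi^2$. Each upper bound holds student by student for a policy that does not use the distribution. Each lower bound holds against all adaptive policies that do use it. The exact constant for $q<3/4$ is not determined.

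Comparison with an informed decision maker is the method of competitive analysis. The nearest problems of that kind are online bidding, whose best deterministic and randomized ratios are 4 and $e$ (see Chrobak et al., 2008), and search with priced queries (Charikar et al., 2002). The present problem differs in that a query may move the target, and the target must be moved to the end of the line. Two techniques are borrowed. The randomization is the systematic sampling of Madow (1949). The term in $1/N^2$ is found by timing the passage of a recursion near a double fixed point, as de Bruijn (1963) did for Carleman's inequality.

## II. THE MODEL

### Mathematical Formulation

The levels are $1,\dots,N$, with level 1 the hardest. A student *of level $L$* answers a problem at level $i$ correctly if and only if $i\ge L$. A problem at level $i$ takes time $c_i>0$, whatever the answer.

When a student of level $i>1$ solves a problem at level $i$, his level becomes $i-1$ with probability $q_i\in(0,1]$, independently of the past. No other problem changes his level. Write $r_i=1-q_i$. The course ends with the first correct answer at level 1.

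Let $p_i$ be the probability that the student can initially work at level $i$, with $p_0=0$ and $p_N=1$. For the initial level $L$, put

$$m_i=P[L=i]=p_i-p_{i-1},\qquad G_i=P[L\ge i]=1-p_{i-1}.$$

If the first problem is at level $i>1$ and is solved, the probability of ability at level $i-1$ becomes $[p_{i-1}+q_i(p_i-p_{i-1})]/p_i$. For $p_i=1$ this is Wollmer's transition rule.

A policy chooses each level from the previous answers. It never observes a change of level directly. It may be randomized, that is, a mixture of deterministic policies. Let $V(A,L)$ be the expected time of policy $A$ for a student of initial level $L$, and define

$$T_L=\inf_A V(A,L),\qquad T(p)=\sum_L m_LT_L,\qquad V(p)=\inf_A\sum_L m_LV(A,L).$$

Terms with $m_L=0$ are taken to be zero. Each infimum may be restricted to deterministic policies. The quantity of interest is $R=V(p)/T(p)$. The difference $V(A,L)-T_L$ will be called the *excess* of student $L$. It is never negative.

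### Algorithm for a Known Level

An instructor who knows the initial level must still decide how much practice to give before checking for progress. Put $t_1=c_1$ and $k_1=1$. For $i>1$ put

$$t_i=\min_{k\ge1}\frac{kc_i+r_i^kc_{i-1}}{1-r_i^k}.\tag{1}$$

The quotient tends to infinity with $k$, so a minimizing integer $k_i$ exists. Write $b_i=k_ic_i$. Then

$$c_i\le b_i\le t_i.\tag{2}$$

The following routine may be started at any level $j$ at which the student can work.

**Algorithm 1**

1. Set $i=j$ and give a problem at level $i$.
2. If $i=1$, stop. Otherwise give $k_i-1$ more problems at level $i$.
3. Give a problem at level $i-1$. If it is solved, decrease $i$ by one and go to step 2. Otherwise give $k_i$ problems at level $i$ and repeat step 3.

**Theorem 1:** $T_L=t_1+\dots+t_L$, and Algorithm 1 started at $L$ attains this value.

**Proof:** The case $L=1$ is clear. For $L>1$, let the *first phase* consist of all problems before the first one solved at level $L-1$.

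Under Algorithm 1 this phase is a series of rounds. Each round costs $b_L$. With probability $r_L^{k_L}$ it also costs $c_{L-1}$ and is followed by another round. The expected total is therefore $t_L$. What follows is Algorithm 1 started at $L-1$ for a student of level $L-1$. By induction the algorithm costs $t_1+\dots+t_L$.

Now take any deterministic policy with finite expected cost for student $L$. Its first phase ends with probability one. During that phase the student's level is $L$ or $L-1$, and he solves exactly the problems at levels $i\ge L$. The policy therefore follows a fixed list of problems until the phase ends.

Cut the list into rounds, each ending with a problem at level $L-1$. Any round that is reached begins with the student at level $L$. If it contains $k\ge0$ problems at level $L$, the phase continues past it with probability $r_L^k$, where $r_L^0=1$. Given that it is reached, its expected contribution to the phase is at least

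$$kc_L+r_L^kc_{L-1}\ge(1-r_L^k)t_L.$$

If $P_n$ is the probability of reaching round $n$, the phase costs at least $t_L\sum_n(P_n-P_{n+1})=t_L$. After the phase the policy is teaching a student of level $L-1$, at an expected cost of at least $T_{L-1}$. Induction completes the proof. Q.E.D.

In particular,

$$T(p)=\sum_i t_iG_i.\tag{3}$$

If every $q_i=1$, then $t_i=b_i=c_i$.

### Some Solution Properties

Let $J$ be a set of levels containing $N$. The *probing policy* $A_J$ gives one problem at each level of $J$, hardest first, until one is solved. It counts that problem as step 1 of Algorithm 1 and continues with that algorithm.

Student $L$ fails the probes at levels $j<L$. If his first success is at a level $j\ge L$, he then spends exactly $b_i$ at each level $i$ with $L<i\le j$, without changing level. After that he is taught optimally. Hence

$$V(A_J,L)-T_L=\sum_{j\in J,\ j<L}c_j+\sum_{i>L}b_i\,\mathbf 1\big[J\cap\{L,\dots,i-1\}=\emptyset\big].\tag{4}$$

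The policy with $J=\{1,\dots,N\}$ will be called *top-down*. The next theorem supplies all the lower bounds of Section III.

**Theorem 2:** Suppose that

$$m_j/c_j\ge G_{j+1}/c_{j+1}\quad\text{for all }j<N.\tag{5}$$

Then the top-down policy is optimal among all policies, and

$$V(p)=T(p)+\sum_{j<N}c_jG_{j+1}.\tag{6}$$

**Proof:** By (4), the top-down policy has the cost (6). For an interval of levels $u,\dots,v$, put

$$E(u,v)=\sum_{L=u}^v m_L(c_u+\dots+c_{L-1}),$$

with empty sums equal to zero. Since $E(1,N)=\sum_{j<N}c_jG_{j+1}$, it suffices to show that every deterministic policy $A$ satisfies

$$\sum_{L=u}^v m_L[V(A,L)-T_L]\ge E(u,v).\tag{7}$$

The proof is by induction on the length of the interval, the empty interval being trivial.

A problem at a level outside the interval receives the same answer from all students in it. It changes none of their levels and does not end the course. If $A$ gives them only such problems, all their costs are infinite and (7) holds. Otherwise delete the initial problems of this kind, which only lowers the costs. The first problem is now at some level $i$ with $u\le i\le v$.

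Let $M^-=m_u+\dots+m_{i-1}$ and $M^+=m_{i+1}+\dots+m_v$. Every student $L\ne i$ spends $c_i$ and remains at level $L$ with the course unfinished. Those with $L<i$ continue under one common policy, and those with $L>i$ under another. Student $i$ has nonnegative excess. By induction, the left side of (7) is at least

$$c_i(M^-+M^+)+E(u,i-1)+E(i+1,v).$$

On the other hand,

$$E(u,v)=(c_u+\dots+c_{i-1})(m_i+M^+)+c_iM^++E(u,i-1)+E(i+1,v).$$

Since $m_i+M^+\le G_i$, it remains to show that $c_iM^-\ge(c_u+\dots+c_{i-1})G_i$. By (5) and $G_j\ge m_j$, the sequence $G_j/c_j$ is nonincreasing. A second use of (5) gives $c_im_j\ge c_jG_i$ for every $j<i$. Summing over $j=u,\dots,i-1$ finishes the proof. Q.E.D.

**Theorem 3:** The top-down policy $A$ satisfies $V(A,L)<2T_L$ for every course and every $L$. If all $c_i=q_i=1$, then every deterministic policy $A$ has $V(A,L)\ge(2-1/N)T_L$ for some $L$.

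**Proof:** The top-down excess is $c_1+\dots+c_{L-1}$, which is less than $T_L$ by (2).

For the second statement, $T_L=L$. Let $i_1,i_2,\dots$ be the levels that $A$ chooses as long as all answers are wrong. If $i_s\le s$ for all $s<N$, then student $N$ fails the first $N-1$ problems and needs at least $2N-1$ in all.

Otherwise let $s$ be the first index with $i_s>s$. Student $s$ fails the first $s-1$ problems, and solves the next without changing level or finishing. He needs at least $2s$ problems in all. Q.E.D.

### General Algorithm

The factor 2 can be improved by choosing $J$ at random. The algorithm has parameters $\theta,h_1,\dots,h_N$ with $0<h_j\le\theta<1$. Student $L$ is allowed an excess of $\theta T_L$. Of this, $h_Lc_L$ is reserved for problems that are too easy, and the remainder may be spent on failed probes.

**Algorithm 2**

1. Set $x_N=1$. For $j<N$ set
$$x_j=\min\Big\{1,\ h_j+\frac{\theta t_{j+1}-h_{j+1}c_{j+1}}{c_j}\Big\}.\tag{8}$$
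2. Let $X_0=0$ and $X_j=x_1+\dots+x_j$. Draw $U$ uniformly from $[0,1)$.
3. Let $J$ be the set of $j$ for which $[X_{j-1}+U,\ X_j+U)$ contains an integer. Follow $A_J$.

The algorithm does not use $p$. By (2), $0<x_j\le1$. Level $j$ belongs to $J$ with probability $x_j$. The set $J$ misses all of $L,\dots,i-1$ with probability $(1-x_L-\dots-x_{i-1})^+$, where $z^+=\max(z,0)$. By (4), the excess of student $L$ is

$$\sum_{j<L}x_jc_j+W_L,\qquad\text{where}\quad W_L=\sum_{i>L}b_i(1-x_L-\dots-x_{i-1})^+.\tag{9}$$

From here on, $A$ denotes the policy of Algorithm 2.

**Lemma 4:** If $W_L\le h_Lc_L$, then $V(A,L)\le(1+\theta)T_L$.

**Proof:** By (8), $x_jc_j\le\theta t_{j+1}+h_jc_j-h_{j+1}c_{j+1}$. Summing over $j<L$ and using $h_1c_1\le\theta t_1$ gives

$$\sum_{j<L}x_jc_j\le\theta T_L-h_Lc_L.$$

The lemma follows from (9). Q.E.D.

For $j<N$ write $y_j=1-x_j$ and $a_j=b_{j+1}/c_j$. The first term of $W_j$ is $c_ja_jy_j$, so the point $(a_j,y_j)$ must be kept under the hyperbola $ay=h_j$. The next lemma shows that keeping it under a suitable tangent to the hyperbola controls the remaining terms as well.

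**Lemma 5:** Suppose that all $h_j\le1/2$, and that for each $j<N$ there is an $e_j\in(0,5/8]$ with

$$y_j\le\Big(e_j-\frac{e_j^2}{4h_j}\,a_j\Big)^+.\tag{10}$$

Then $V(A,L)\le(1+\theta)T_L$ for all $L$.

**Proof:** By Lemma 4 it suffices to show that $W_L\le h_Lc_L$. Multiplying (10) by $a_j$ and maximizing the right side over $a_j$ gives

$$a_jy_j\le h_j.\tag{11}$$

Also $x_j\ge3/8$, so any three consecutive $x_j$ have sum greater than one. Only the terms $i=L+1$ and $i=L+2$ of $W_L$ can therefore be nonzero. Since $W_N=0$, let $L<N$. If the second term is absent or zero, (11) gives the result.

Otherwise put $y=y_L$ and $y'=y_{L+1}$. Then $y+y'>1$ and $y'\le5/8$, so $y>3/8$. By (2) and (11), the second term is

$$c_{L+1}\,a_{L+1}y'\Big(1-\frac{1-y}{y'}\Big)\le\frac{b_{L+1}}2\Big(1-\frac85(1-y)\Big).$$

Adding the first term, $b_{L+1}y$, gives

$$W_L\le\frac95\,c_La_L\Big(y-\frac16\Big).$$

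Since $y>0$, (10) gives $a_L\le4h_L(e_L-y)/e_L^2$. The function $(e-y)/e^2$ increases for $0<e<2y$, and $2y>5/8$. Hence $a_L\le\frac{256}{25}h_L(\frac58-y)$. It follows that

$$\frac{W_L}{h_Lc_L}\le\frac{2304}{125}\Big(\frac58-y\Big)\Big(y-\frac16\Big)\le\frac{2304}{125}\Big(\frac{11}{48}\Big)^2=\frac{121}{125}<1.$$

Q.E.D.

Now define

$$f_\theta(h)=\theta-\frac{(1-h)^2}{4h}.\tag{12}$$

**Theorem 6:** Suppose that $3/8\le h_j\le1/2\le\theta<1$ for all $j$, and that $h_{j+1}\le f_\theta(h_j)$ for $j<N$. Then $V(A,L)\le(1+\theta)T_L$ for every course of $N$ levels and every $L$.

**Proof:** By (2),

$$\theta t_{j+1}-h_{j+1}c_{j+1}\ge(\theta-h_{j+1})b_{j+1}\ge\frac{(1-h_j)^2}{4h_j}\,b_{j+1}.$$

Substitution in (8) gives (10) with $e_j=1-h_j\le5/8$, so Lemma 5 applies. Q.E.D.

## III. THE VALUE OF PLACEMENT

### Arbitrary Courses

Theorem 6 applies for every $N$ when $f_\theta$ has a fixed point in $[3/8,1/2]$. Expanding the squares shows that

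$$h-f_\theta(h)=\Big(\frac1\varphi-\theta\Big)+\frac{(\sqrt5\,h-1)^2}{4h}.\tag{13}$$

Thus a positive fixed point first appears at $\theta=1/\varphi$, where it is $h=1/\sqrt5$.

For the lower bounds, define the *geometric course* with ratio $\lambda$ by

$$c_j=\lambda^{j-1},\qquad G_j=z^{j-1}\quad(1\le j\le N),\qquad z=\frac\lambda{1+\lambda}.$$

Since $1-z=z/\lambda$, condition (5) holds with equality. By (3) and (6), whatever the $q_i$ may be,

$$R=1+\frac{z\sum_{j<N}c_jG_j}{\sum_{j\le N}t_jG_j},\qquad c_jG_j=\Big(\frac{\lambda^2}{1+\lambda}\Big)^{j-1}.\tag{14}$$

**Theorem 7:** With $\theta=1/\varphi$ and all $h_j=1/\sqrt5$, Algorithm 2 satisfies $V(A,L)\le\varphi T_L$ for every course and every $L$. The supremum of $R$ over all courses and all $p$ is $\varphi$.

**Proof:** The first statement follows from (13), Theorem 6 and $1+1/\varphi=\varphi$. Averaging over $L$ gives $R\le\varphi$.

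In the geometric course with $\lambda=\varphi$ and all $q_i=1$, one has $z=1/\varphi$ and $t_jG_j=c_jG_j=1$. By (14), $R=1+(1-1/N)/\varphi$, which tends to $\varphi$. Q.E.D.

When $p$ is known, randomization can be dropped. By (4), the mean excess of $A_J$ is the length of the path from 0 through the members of $J$ to $N$, where an arc from $j$ to $j'>j$ has length

$$c_{j'}G_{j'+1}+\sum_{j<L<j'}m_L(b_{L+1}+\dots+b_{j'}),\qquad G_{N+1}=0.$$

A shortest path is at least as good as any random $J$. It therefore gives a deterministic policy of cost at most $\varphi T(p)\le\varphi V(p)$.

### Bounded Learning Probabilities

The course used in Theorem 7 has certain learning. Over the following range, the largest possible saving is exactly proportional to the bound on the learning probabilities.

**Theorem 8:** Let $3/4\le q\le1$. The supremum of $R$ over courses with all $q_i\le q$ is $\varphi^2/(\varphi^2-q)$. With suitable parameters, Algorithm 2 stays within this factor of $T_L$ for every $L$.

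**Proof:** Put

$$r=1-q,\qquad\sigma=\frac1{\varphi+r},\qquad\theta=q\sigma.$$

Since $\varphi+r=\varphi^2-q$, the claimed supremum is $1+\theta$.

For the lower bound, take the geometric course with $\lambda=\varphi$ and all $q_i=q$. The choice $k=1$ in (1) gives

$$t_j\le c_j(1+r/\varphi)/q=c_j/(\varphi\theta),$$

and this inequality also holds for $j=1$. By (14), $R\ge1+\theta(1-1/N)$.

For the upper bound, let every $h_j$ equal $h=\varphi\sigma/\sqrt5$. Since $1/4<\varphi/\sqrt5<3/4$, one has $\sigma r<h<\theta$. Since $0\le r\le1/4$, one also has $0.387<h<0.448$. Direct substitution gives

$$\sigma r=1-\sqrt5\,h,\qquad\sigma-h=h/\varphi^2,\qquad\theta=\sqrt5\,\varphi h-1.\tag{15}$$

It remains to check (10). Fix $j<N$. Write $c=c_j$ and $c'=c_{j+1}$, and let $t,b,k,s$ stand for $t_{j+1},b_{j+1},k_{j+1},r_{j+1}$. Note that $s\ge r$.

Suppose first that $k=1$. Then $t\ge(c'+rc)/q$ and $a_j=c'/c$. By (8) and (15),

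$$y_j\le\big(1-h-\sigma r-(\sigma-h)a_j\big)^+=\Big(\frac{2h}\varphi-\frac h{\varphi^2}\,a_j\Big)^+.$$

This is (10) with $e_j=2h/\varphi<5/8$.

Suppose next that $k\ge2$. The minimality of $k$ in (1) gives

$$t=kc'+s^k(c+t),\qquad t\le(k-1)c'+s^{k-1}(c+t).$$

Subtraction yields $c'\le s^{k-1}(1-s)(c+t)$. Consequently

$$t\ge b+\frac s{1-s}\,c'\ge b+\frac rq\,c'.$$

Using $c'\le b/2$, $h>\sigma r$ and (15),

$$\theta t-hc'\ge\theta b-(h-\sigma r)c'\ge\Big(\theta-\frac{h-\sigma r}2\Big)b=\Big(2h-\frac12\Big)b.$$

The inequality $2h-\frac12\ge(1-h)^2/(4h)$ is equivalent to $7h^2\ge1$, which holds because $h>0.387$. Hence (10) holds with $e_j=1-h<5/8$. Lemma 5 completes the proof. Q.E.D.

### Bounded Ratios of Times

In the course used in Theorem 7, easier problems take longer. This may occur when the easier levels lead the student through more steps. In Wollmer's numerical example, however, the harder problems take longer. That situation is the case $\lambda=1$ of the next theorem, where a placement test saves at most one third of the time.

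**Theorem 9:** Let $1\le\lambda\le\varphi$. The supremum of $R$ over courses with $c_{j+1}\le\lambda c_j$ for all $j<N$ is $(1+2\lambda)/(1+\lambda)$. With suitable parameters, Algorithm 2 stays within this factor of $T_L$ for every $L$.

**Proof:** Put $\theta=\lambda/(1+\lambda)$. In the geometric course with ratio $\lambda$ and all $q_i=1$, the numbers $t_jG_j=c_jG_j$ are nonincreasing, because $\lambda^2\le1+\lambda$. By (14), $R\ge1+\theta(1-1/N)$.

For the upper bound, take all $h_j=\theta$. By (2) and (8),

$$y_j\le\big(1-\theta-\theta(b_{j+1}-c_{j+1})/c_j\big)^+\le1-\theta\le\tfrac12.$$

Any two consecutive $x_j$ thus have sum at least one, so $W_L=c_La_Ly_L$ for $L<N$.

If $k_{L+1}=1$, then $a_Ly_L\le\lambda(1-\theta)=\theta$. If $k_{L+1}\ge2$, then $b_{L+1}-c_{L+1}\ge b_{L+1}/2$, and

$$a_Ly_L\le a_L\Big(1-\theta-\frac{\theta a_L}2\Big)^+\le\frac{(1-\theta)^2}{2\theta}\le\theta.$$

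Lemma 4 applies in both cases. Q.E.D.

### Courses with N Levels

Let $R_N$ be the supremum of $R$ over all courses of $N$ levels and all $p$. The geometric course comes within order $1/N$ of $\varphi$. A better course is obtained from the same recursion that gives the upper bound.

**Theorem 10:** As $N\to\infty$,

$$R_N=\varphi-\Big(\frac{4\pi^2}{5\sqrt5}+o(1)\Big)\frac1{N^2}.$$

**Proof:** Let $\theta=1/\varphi-\varepsilon$, where $0<\varepsilon<1/10$. By (13), a sequence obeying $h_{j+1}=f_\theta(h_j)$ falls by at least $\varepsilon$ at each step while it is positive.

Start such a sequence at $h_1=1/2$, and let $n'(\varepsilon)$ be the number of terms before it first falls below $3/8$. Theorem 6 gives

$$R_N\le\varphi-\varepsilon\quad\text{for }N\le n'(\varepsilon).\tag{16}$$

Next start the sequence at $h_1=\theta$, and let $n=n(\varepsilon)$ be the first index with $h_n\le0$. For $N\ge n$, define a course with all $q_i=1$, with $c_1=G_1=1$, and with

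$$c_{j+1}=\frac{2h_j}{1-h_j}\,c_j,\qquad G_{j+1}=\frac{2h_j}{1+h_j}\,G_j\qquad(j<n).$$

For $j>n$ take $c_j=1$ and $G_j=0$. Condition (5) holds with equality for $j<n$, and trivially for $j\ge n$.

Put $w_j=c_jG_j$, so that $T(p)=\sum_{j\le n}w_j$. For $j<n$ one has $w_{j+1}=4h_j^2w_j/(1-h_j^2)$, and therefore

$$c_jG_{j+1}=\frac{2h_j}{1+h_j}\,w_j=h_jw_j+\frac{(1-h_j)^2}{4h_j}\,w_{j+1}=h_jw_j+(\theta-h_{j+1})w_{j+1}.$$

Summing over $j<n$, and using (6) and $h_1=\theta$, gives

$$V(p)-T(p)=\theta T(p)-h_nw_n\ge\theta T(p).$$

Hence

$$R_N\ge\varphi-\varepsilon\quad\text{for }N\ge n(\varepsilon).\tag{17}$$

It remains to estimate $n$ and $n'$. Put $h^*=1/\sqrt5$ and $\gamma=5/(4h^*)=5\sqrt5/4$. By (13), the step taken from $h$ has length

$$\Delta(h)=\varepsilon+\frac5{4h}(h-h^*)^2.$$

Fix a small $\delta>0$, so that $I=[h^*-\delta,h^*+\delta]$ lies inside $(3/8,1/2)$, and let $\varepsilon\le\delta^2$. On $(0,1)$ outside $I$ the steps exceed $\delta^2$. Each sequence therefore has at most $1+\delta^{-2}$ positive terms outside $I$.

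A step taken from a point of $I$ has length $O(\delta^2)$, and $\Delta'=O(\delta)$ along it. Thus $\Delta$ changes by a factor $1+O(\delta)$ along the step, and the integral of $1/\Delta$ over the step is $1+O(\delta)$.

Since $f_\theta$ is increasing on $(0,1)$, the first term not exceeding $h^*+\delta$ is at least $f_\theta(h^*+\delta)=h^*+\delta-O(\delta^2)$. The union of the steps taken from points of $I$ therefore differs from $I$ only by end pieces of length $O(\delta^2)$. On these pieces $1/\Delta=O(\delta^{-2})$. The number of terms in $I$ is consequently

$$(1+O(\delta))\int_I\frac{dh}{\Delta(h)}+O(1)=(1+O(\delta))\int_{-\delta}^{\delta}\frac{ds}{\varepsilon+\gamma s^2}+O(1),$$

with absolute implied constants. Letting first $\varepsilon$ and then $\delta$ tend to zero shows that $n(\varepsilon)$ and $n'(\varepsilon)$ are both asymptotic to $\pi/\sqrt{\gamma\varepsilon}$.

Finally, fix $0<\eta<1$. For large $N$, (16) applies with $\varepsilon=(1-\eta)\pi^2/(\gamma N^2)$, and (17) applies with $\varepsilon=(1+\eta)\pi^2/(\gamma N^2)$. Since $\eta$ is arbitrary, the theorem follows. Q.E.D.

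## IV. EXAMPLE

Take the times and learning probabilities of Wollmer's three-level example,

$$(c_1,c_2,c_3)=(6.7,\ 4.3,\ 1.9),\qquad(q_2,q_3)=(.6,\ .8).$$

From (1), $(k_2,k_3)=(2,1)$ and $(t_1,t_2,t_3)=(6.7,\ 11.514,\ 3.45)$. Theorem 8 applies with $q=.8$, which gives $\theta=.440$ and $h=.398$. From (8),

$$(x_1,x_2,x_3)=(.899,\ .575,\ 1).$$

The expected times follow from (4) and (9).

| Initial level | Level known | Top-down | Start at level 3 | Algorithm 2 |
|---|---|---|---|---|
| 1 | 6.70 | 6.70 | 17.20 | 7.57 |
| 2 | 18.21 | 24.91 | 20.11 | 25.04 |
| 3 | 21.66 | 32.66 | 21.66 | 30.16 |
| Largest ratio to $T_L$ | 1 | 1.51 | 2.57 | 1.39 |

Table 1: Expected times to complete the course.

Algorithm 2 stays within the guaranteed factor 1.440. By Theorem 8, no placement test can save more than 30.6 percent of the time in any course whose learning probabilities are at most .8, whatever its length, problem times or student population.

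## LIST OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $c_i$ | time for a problem at level $i$ |
| $q_i$, $r_i$ | probability that a student of level $i$ advances on solving a problem at that level, and its complement |
| $p_i$, $m_i$, $G_i$ | probabilities that the initial level is at most, equal to, and at least $i$ |
| $k_i$, $b_i$, $t_i$ | optimal number of practice problems at level $i$, their time, and the value in (1) |
| $V(A,L)$ | expected time of policy $A$ for initial level $L$ |
| $T_L$, $T(p)$ | least expected time when the initial level is known, and its mean |
| $V(p)$ | least expected time when only $p$ is known |
| $R$, $R_N$ | the ratio $V(p)/T(p)$, and its supremum for $N$ levels |
| $x_j$, $y_j$ | probabilities that level $j$ is and is not in $J$ |
| $a_j$ | the ratio $b_{j+1}/c_j$ |
| $\theta$, $h_j$ | parameters of Algorithm 2 |
| $W_L$ | expected time spent at levels easier than $L$ under Algorithm 2 |
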